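\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exple}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Attaining the Cram\'er--Rao Bound from Indirect Samples\\ in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating a distribution $p$ on $n$ symbols when each sample is seen only through one of $K$ known functions, chosen adaptively. Gupta, Joshi and Ya\u{g}an showed that mean-squared error $O(1/t)$ is achievable with $t$ samples whenever the functions identify $p$. Later work on sequential design attains the best constant, the optimized Cram\'er--Rao value $V(p)$, as $t\to\infty$. We give a finite-time guarantee in which the functions enter only through $V$. For any $\delta\in(0,1]$, our algorithm is unbiased and has error at most $(1+\delta)V(p+\gamma\one)/t$ at every $p$, where $\gamma=\tilde O(n/(\delta t))$. In particular, $\tilde O(n/(\delta^2\min_ip_i))$ samples suffice to come within a factor $1+\delta$ of the Cram\'er--Rao bound, however numerous or ill-conditioned the functions are. We also prove that the size of $\gamma$ is optimal up to logarithmic factors, even among biased algorithms.
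\end{abstract}

\section{Introduction}

A survey may ask only which bracket a respondent falls in, and a sensor may report only a few bits of a reading. The analyst chooses the question, and each answer reveals part of a hidden sample. The best questions depend on the distribution being estimated, so they must be learned from the same samples.

Gupta, Joshi and Ya\u{g}an \cite{GJY} modeled this with a hidden variable $X$ on $n$ symbols and known functions $g_1,\ldots,g_K$, called \emph{arms}. They proved that the distribution $p$ of $X$ can be learned exactly when a $0/1$ matrix $A$ describing the arms has rank $n$, and that round-robin sampling then has error $O(1/t)$ \cite[Thms.~1 and 6]{GJY}. The constant in their bound depends on $K$ and on the pseudoinverse of $A$, and it can be far larger than the Cram\'er--Rao constant $V(p)$ of the best allocation. We ask how many samples are needed to reach $V(p)/t$. We show that this number has a bound that does not depend on the arms, and we determine its worst case up to logarithmic factors.

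\subsection{Related Prior Work}

The closest general result is due to Li and Zhao \cite{LZ}. They prove that greedy information-based selection, the kind of rule used by \textsc{LBpull} in \cite{GJY}, is asymptotically optimal when combined with maximum likelihood estimation. Their result is a limit for a fixed set of experiments and a fixed interior parameter.

Finite-sample results are known in neighboring models, with constants that depend on the experiments. Chaudhuri et al.\ \cite{CKNS} attain the optimal leading term for a class that includes generalized linear models. The length of their first stage depends on the conditioning of the Fisher information of the uniform design, and they ask whether this can be improved. Our main theorem answers the corresponding question for indirect samples. Fontaine et al.\ \cite{FPVP} study online A-optimal design for heteroscedastic regression, with bounds that depend on the Gram matrix and the variances. For stratified sampling, Carpentier and Munos \cite{CM} obtain a distribution-free excess error $\tilde O(t^{-4/3})$. The same exponent appears in Corollary~\ref{cor:uniform}.

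Chen, Kairouz and \"Ozg\"ur \cite{CKO} treat one family of arms in the present model, namely all functions with $b$-bit output. They obtain pointwise bounds, up to constant factors, in terms of $\|p\|_{1/2}=(\sum_i\sqrt{p_i})^2$. Our result holds for every family of arms and has the exact leading constant.

Several of our tools are borrowed. We use the optimality conditions for designs \cite{Kiefer}, applied to a compound criterion \cite{CW}. Exploration by a log-determinant penalty comes from Foster et al.\ \cite{FGMZ}, and the induction over doubling phases is modeled on Simchi-Levi and Xu \cite{SX}. Applying Catoni's estimator \cite{Catoni} separately to each linear functional follows \cite{CKJ,LLWZZ}. The lower bound uses the weighted van Trees inequality of Gill and Levit \cite{GL}.

\subsection{Main Contributions}

Our contributions are: i) an unbiased algorithm with error at most $(1+\delta)V(p+\gamma\one)/t$, where $\gamma=\tilde O(n/(\delta t))$, for all arms of full rank and all $p$ (Theorem~\ref{thm:main}); ii) a lower bound showing that no algorithm, biased or not, can improve this $\gamma$ by more than logarithmic factors for all arms (Theorem~\ref{thm:lower}); and iii) two consequences. The Cram\'er--Rao bound is attained within any fixed factor greater than one after $\tilde O(n/\min_ip_i)$ samples, and for fixed arms it is attained up to $\tilde O(t^{-4/3})$ uniformly in $p$. Both statements are tight in the worst case, up to logarithms.

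The algorithm does not wait for an accurate estimate of $p$, which may take very long when $A$ is ill-conditioned. It only maintains upper bounds on the probabilities of the outputs of the arms. We show that all of these can be tightened together at a rate that does not depend on $A$.

\section{Problem Formulation}

Let $X_1,X_2,\ldots$ be i.i.d.\ on $\{1,\ldots,n\}$, $n\ge2$, with unknown distribution $p$. Zero entries are allowed, and we write $p_{\min}=\min_ip_i$. At step $i$, an algorithm picks an arm $k$ using its past observations and its own randomness, and it sees $g_k(X_i)$. After a known number $t$ of steps it returns $\tilde p\in\R^n$. We write $t_k$ for the number of pulls of arm $k$.

\begin{defn}[Estimation error]
The error at $p$ is $\varepsilon(t)=\E\|\tilde p-p\|^2$, in the Euclidean norm. The algorithm is unbiased if $\E\tilde p=p$ for all $p$.
\end{defn}

The nonempty level sets of $g_k$ form a partition $\cA_k$ of the alphabet. We call its parts \emph{cells} and put $\cA=\bigcup_k\cA_k$. A cell $a$ is identified with its indicator vector. It has size $|a|$ and probability $p(a)=a\T p$. Pulling arm $k$ reveals the cell of $\cA_k$ that contains the sample. The matrix $A$ of \cite{GJY} has one row $a\T$ for each $k$ and $a\in\cA_k$. We assume throughout that $\rank(A)=n$.

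A \emph{weight} is a function $q:\cA\to(0,\infty)$. A positive vector $r\in\R^n$ defines the weight $r(a)=a\T r$. Thus $p+\gamma\one$, where $\one$ is the all-ones vector, defines the weight $p(a)+\gamma|a|$. A \emph{design} is a probability vector $\alpha$ on the arms. Let the columns of $U\in\R^{n\times(n-1)}$ be an orthonormal basis of $\one^\perp$, and put
\[
J(\alpha,q)=\sum_k\alpha_k\sum_{a\in\cA_k}\frac{aa\T}{q(a)},\qquad
I(\alpha,q)=U\T J(\alpha,q)U,\qquad
\Sigma(\alpha,q)=U\,I(\alpha,q)^{-1}U\T .
\]
We call $\alpha$ \emph{regular} if $I(\alpha,q)$ is invertible. This property does not depend on $q$, and the uniform design has it.

\begin{defn}[Cram\'er--Rao value]
Let $\Phi(\alpha,q)=\tr\Sigma(\alpha,q)$ for regular $\alpha$, and $\Phi(\alpha,q)=\infty$ otherwise. Define $V(q)=\min_\alpha\Phi(\alpha,q)$.
\end{defn}

The matrix $I(\alpha,p)$ is the Fisher information per pull. Hence $\Phi(\alpha,p)/t$ is the Cram\'er--Rao bound of \cite[Thm.~4]{GJY} for $t_k=\alpha_kt$, and $V(p)/t$ is its minimum over allocations.

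\begin{exple}[Indicator arms]\label{ex:ind}
Let $K=n-1$, and let arm $k$ output $1$ if $X=k$ and $0$ otherwise. For a positive vector $r$, put $\sigma_k^2=r_k(1-r_k/\|r\|_1)$. For $h\perp\one$ we have $h\T J(\alpha,r)h=\sum_{k<n}\alpha_kh_k^2/\sigma_k^2$. Therefore $\Sigma(\alpha,r)=\sum_{k<n}(\sigma_k^2/\alpha_k)(e_k-e_n)(e_k-e_n)\T$, and
\begin{equation}\label{eq:ind}
\Phi(\alpha,r)=2\sum_{k<n}\frac{\sigma_k^2}{\alpha_k},\qquad V(r)=2\Big(\sum_{k<n}\sigma_k\Big)^2 .
\end{equation}
When one $\sigma_k$ dominates, the round-robin allocation loses a factor close to $K$.
\end{exple}

\section{Structural Properties of the Cram\'er--Rao Value}

For a regular design, the definitions give $\Sigma Jh=h$ for all $h\perp\one$, and $\Sigma J\Sigma=\Sigma$. They also give, for $L>0$,
\begin{equation}\label{eq:mono}
q\le Lq'\ \text{ on }\cA\quad\Longrightarrow\quad \Phi(\alpha,q)\le L\,\Phi(\alpha,q')\ \text{ and }\ V(q)\le L\,V(q').
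\end{equation}

\subsection{Penalized designs}

A log-determinant penalty makes a design informative about every arm, and especially about the arms used by other good designs.

\begin{lem}\label{lem:design}
Let $q$ be a weight and $\lambda\ge0$. Let $\alpha$ minimize
\begin{equation}\label{eq:design}
\ln\Phi(\alpha,q)-\lambda\ln\det I(\alpha,q)
\end{equation}
over regular designs. Put $\Sigma=\Sigma(\alpha,q)$ and $d_k=\sum_{a\in\cA_k}a\T\Sigma a/q(a)$. Then for every arm $k$ and every regular design $\beta$,
\begin{align}
\frac{1}{\Phi(\alpha,q)}\sum_{a\in\cA_k}\frac{\|\Sigma a\|^2}{q(a)}+\lambda d_k&\le1+\lambda n,\label{eq:arm}\\
\frac{\Phi(\alpha,q)}{\Phi(\beta,q)}+\lambda\sum_k\beta_kd_k&\le1+\lambda n.\label{eq:mix}
\end{align}
\end{lem}

\begin{proof}
A minimizer exists because \eqref{eq:design} tends to infinity as $I=I(\alpha,q)$ becomes singular. Let $I_k=I(e_k,q)$. The derivative of \eqref{eq:design} at $\alpha$ in the direction $e_k-\alpha$ is
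\[
1-\frac{\tr(I^{-1}I_kI^{-1})}{\tr I^{-1}}-\lambda\big(\tr(I^{-1}I_k)-(n-1)\big).
\]
It is nonnegative, which gives \eqref{eq:arm}. Now average \eqref{eq:arm} over $k\sim\beta$. With $I_\beta=I(\beta,q)$, the first term becomes $\tr(I^{-1}I_\beta I^{-1})/\tr I^{-1}$. By Cauchy--Schwarz, $(\tr I^{-1})^2\le\tr(I^{-1}I_\beta I^{-1})\tr I_\beta^{-1}$, and \eqref{eq:mix} follows.
\end{proof}

\subsection{Changing the weights}

We use the Gauss--Markov theorem in the following form.

\begin{lem}\label{lem:GM}
Let vectors $F_{k,a}\in\R^n$, $a\in\cA_k$, satisfy $\sum_{k,a}F_{k,a}\,a\T h=h$ for all $h\perp\one$. Let $\beta$ be a design such that $F_{k,a}=0$ whenever $\beta_k=0$. Then for every weight $q$,
\[
\Phi(\beta,q)\le\sum_{k:\beta_k>0}\frac1{\beta_k}\sum_{a\in\cA_k}q(a)\|F_{k,a}\|^2 .
\]
\end{lem}

\begin{proof}
The hypothesis shows that $\beta$ is regular. Write $\Sigma=\Sigma(\beta,q)$, fix $z\in\R^n$, and let $h=\Sigma z$. Then
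\[
z\T\Sigma z=\sum_{k,a}(z\T F_{k,a})(a\T h)\le\Big(\sum_{k:\beta_k>0}\sum_{a\in\cA_k}\frac{q(a)}{\beta_k}(z\T F_{k,a})^2\Big)^{1/2}\big(h\T J(\beta,q)h\big)^{1/2}.
\]
The last factor equals $(z\T\Sigma z)^{1/2}$. Cancel it, square, and sum over the standard basis vectors $z$.
\end{proof}

The next lemma says that overestimating a weight is costly only on arms that an optimal design uses.

\begin{lem}\label{lem:perturb}
Let $q$ and $r$ be weights, and let $\beta$ attain $V(r)$. Then
\[
\Phi(\beta,q)\le V(r)\Big(1+\sum_k\beta_k\sum_{a\in\cA_k}\frac{(q(a)-r(a))_+}{r(a)}\Big).
\]
\end{lem}

\begin{proof}
Let $\Sigma_*=\Sigma(\beta,r)$. Lemma~\ref{lem:GM} with $F_{k,a}=\beta_k\Sigma_*a/r(a)$ gives
\[
\Phi(\beta,q)\le\sum_k\beta_k\sum_{a\in\cA_k}\frac{\|\Sigma_*a\|^2}{r(a)}\Big(1+\frac{(q(a)-r(a))_+}{r(a)}\Big).
\]
Without the last factor the sum equals $\tr(\Sigma_*J(\beta,r)\Sigma_*)=V(r)$. Also, $\|\Sigma_*a\|^2/r(a)\le V(r)$ for every cell, by \eqref{eq:arm} with $\lambda=0$.
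\end{proof}

\section{Bounds on the Estimation Error}

\subsection{Lower bounds}

We first recall why $V(p)/t$ is the benchmark; see \cite[Thm.~4]{GJY} and, for adaptive rules, \cite{LZ}.

\begin{prop}[Cram\'er--Rao bound]
If $p_{\min}>0$, every unbiased algorithm has $\varepsilon(t)\ge V(p)/t$.
\end{prop}

\begin{proof}
Parametrize the simplex by $U\T p$. The score of the observations is a sum of martingale differences, so the Fisher information is $tI(\bar\alpha,p)$ with $\bar\alpha_k=\E t_k/t$. The Cram\'er--Rao inequality for $U\T\tilde p$ gives $\varepsilon(t)\ge\Phi(\bar\alpha,p)/t$.
\end{proof}

At a finite time, no algorithm can match this benchmark at every $p$. The next theorem shows that the benchmark must be smoothed by an amount of order at least $n/(\delta t)$.

\begin{thm}[Smoothing is necessary]\label{thm:lower}
Consider the arms of Example~\ref{ex:ind} and any algorithm, biased or not.
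\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ with the following property. If $n\ge3$, $0<\delta\le c$, $t\ge n^3/\delta^3$ and $\gamma=cn/(\delta t)$, then some $p$ with $p_{\min}\ge\gamma$ and $V(p)\ge cn^3/(\delta^3t)$ has
\[
\varepsilon(t)>(1+\delta)\,V(p+\gamma\one)/t .
\]
\item[(b)] For each $L\ge1$ there is $c_L>0$, depending only on $L$, with the following property. If $n\ge1/c_L$, $t\ge n^2$ and $\gamma=c_Ln/t$, then some $p$ with $p_{\min}\ge\gamma$ has $\varepsilon(t)>L\,V(p+\gamma\one)/t$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:mono}, it suffices to prove each claim for some larger value of $\gamma$. We compare the averages of the two sides under a prior in which $p_1,\ldots,p_{n-1}$ are independent. We may therefore assume that the algorithm is deterministic. Expectations in this proof include the prior.

\emph{Rare symbols.} Let $0<\omega\le1/4$, $0<\tau<1$ and $\gamma=\omega^2\tau$. Call a symbol $k<n$ \emph{rare} if the prior sets $p_k=\tau$ with probability $\omega$, and $p_k=\gamma$ otherwise. Put $\Lambda=\omega(1-\omega)(\tau-\gamma)^2$, which lies in $[\omega\tau^2/2,\ \omega\tau^2]$. We claim that every rare symbol satisfies
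\begin{equation}\label{eq:rare}
\E(\tilde p_k-p_k)^2\ge\Lambda\,(1-\tau\,\E t_k).
\end{equation}
Let $\Prob^\tau$ and $\Prob^\gamma$ be the laws of the history given the two values of $p_k$. If arm $k$ has never output $1$ in a history $y$ of any length, then $\Prob^\tau(y)\le\Prob^\gamma(y)$. Every real $z$ satisfies $\omega(z-\tau)^2+(1-\omega)(z-\gamma)^2\ge\Lambda$. Hence the left side of \eqref{eq:rare} is at least $\Lambda\,\Prob^\tau(\text{arm $k$ never outputs }1)$. The complementary event has probability
\[
\tau\sum_{i\le t}\Prob^\tau(\text{arm $k$ is pulled at step $i$ and has not output $1$ before})\le\tau\,\E t_k ,
\]
since each of these events is at least as likely under $\Prob^\gamma$ as under $\Prob^\tau$. This proves \eqref{eq:rare}.

Suppose there are $m$ rare symbols, of which $H$ have value $\tau$, and put $W=\sqrt\tau\,(H+4m\omega)$. Since $H$ is binomial,
\begin{equation}\label{eq:W}
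\sum_{k\text{ rare}}\sqrt{p_k+\gamma}\le\sqrt\tau\,(H+\sqrt2\,m\omega),\qquad
\E W=5m\omega\sqrt\tau,\qquad
\E W^2\le\tau(m\omega+25m^2\omega^2).
\end{equation}

\emph{Part (b).} Let all $m=n-1$ symbols below $n$ be rare, with $\omega=1/(420L)$ and $\tau=m/(2t)$. Take $c_L=\omega^2/4$. Then $\gamma\ge c_Ln/t$, $m\omega\ge1$ and $p_n\ge1/2$. By \eqref{eq:rare}, the average error is at least $\Lambda(m-\tau t)\ge m\omega\tau^2/4$. By \eqref{eq:ind} and \eqref{eq:W},
\[
\E V(p+\gamma\one)/t\le2\,\E W^2/t\le52m^2\omega^2\tau/t=104m\omega^2\tau^2 .
\]
The ratio of the two averages is at least $1/(416\omega)>L$.

\emph{Part (a).} Let the $m=n-2$ symbols $2,\ldots,n-1$ be rare, with
\[
\omega=1/12800,\qquad D=4\delta\le1,\qquad \tau=m/(Dt).
\]
Then $\gamma\ge\omega^2n/(12\delta t)$. Let $u=p_1$ have density $\nu(u)=(2/\kappa)\sin^2(\pi u/\kappa)$ on $[\kappa,2\kappa]$. Put $v=u(1-u)$ and $\bar v=\E v$. We choose $\kappa\in(0,1/4]$ so that $\bar v=\Lambda\tau t^2$. This is possible by continuity, because $\Lambda\tau t^2\le\omega m^3/(D^3t)<3/16$, while $\bar v\ge3/16$ at $\kappa=1/4$. On the support of $\nu$ we have $v\ge\bar v/2$. Moreover,
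\begin{equation}\label{eq:vbar}
\bar v\ge\frac{\omega m^2\tau}{2D^2}=\frac{\omega m^3}{2D^3t}.
\end{equation}
Every $p$ in the support of the prior has $p_1\ge\bar v/2\ge\gamma$ and $p_n\ge1/2-m\tau\ge1/4\ge\gamma$. It also has $V(p)\ge2v\ge\bar v$. So both side conditions in (a) hold for small $c$.

We bound the errors in $p_1$ and $p_n$ by the van Trees argument \cite{GL}. Given the rare values, the probability $f$ of a history depends on $u$ through the factor $u^Y(1-u)^{t_1-Y}$, where $Y$ counts the ones from arm $1$. Let
\[
S=\frac{\partial_u(v\nu f)}{\nu f}=\frac{(v\nu)'}{\nu}+(Y-ut_1).
\]
Integration by parts in $u$ gives $\E[(\tilde p_1-p_1)S]=\bar v$ and $\E[(\tilde p_n-p_n)S]=-\bar v$. Given $p$, the martingale sum $Y-ut_1$ has mean zero and variance $v\,\E[t_1\mid p]$. Thus $\E S^2=B+\E[vt_1]$, where
\[
B=\int\frac{((v\nu)')^2}{\nu}\le2+2(2\kappa)^2\int\frac{(\nu')^2}{\nu}=2+32\pi^2 .
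\]
Let $N=t-\E t_1$ be the expected number of pulls of rare arms. Since $v\ge\bar v/2$, we have $\E[vt_1]=t\bar v-\E[v(t-t_1)]\le\bar v(t-N/2)$. By Cauchy--Schwarz, the two errors sum to at least
\[
\frac{2\bar v}{t-N/2+B/\bar v}\ge\frac{2\bar v}{t}\Big(1+\frac N{2t}-\frac{B}{\bar vt}\Big).
\]
The rare symbols add at least $\Lambda(m-\tau N)=\bar vD/t-\bar vN/t^2$. The terms in $N$ cancel, so \eqref{eq:vbar} gives
\begin{equation}\label{eq:bayes}
\E\|\tilde p-p\|^2\ge\frac{2\bar v}{t}\Big(1+\frac D2-\frac{2BD^3}{\omega}\Big)=\frac{2\bar v}{t}\big(1+2\delta-O(\delta^3)\big).
\end{equation}

It remains to average the benchmark. For $r=p+\gamma\one$ in Example~\ref{ex:ind},
\[
\sigma_1^2=\frac{(u+\gamma)(1-u+(n-1)\gamma)}{1+n\gamma}\le v+n\gamma\le v+3m^2\omega^2\tau .
\]
Hence \eqref{eq:ind} and \eqref{eq:W} give $V(r)\le2(\sqrt v+W)^2$. By \eqref{eq:W} and \eqref{eq:vbar},
\[
\E W\le5\sqrt{2\omega}\,D\sqrt{\bar v}=D\sqrt{\bar v}/16,\qquad \E W^2\le2m^2\omega\tau\le4D^2\bar v .
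\]
As $W$ and $v$ are independent,
\[
(1+\delta)\frac{\E V(r)}{t}\le(1+\delta)\frac{2\bar v}{t}\Big(1+\frac D8+4D^2\Big)=\frac{2\bar v}{t}\Big(1+\frac{3\delta}2+O(\delta^2)\Big).
\]
All implied constants are absolute. For small $c$ this is strictly less than \eqref{eq:bayes}.
\end{proof}

\subsection{Finite-time achievability}

Our main result matches Theorem~\ref{thm:lower} up to logarithmic factors in $\gamma$. Its proof is in Section~\ref{sec:algo}.

\begin{thm}[Achievability with the optimal constant]\label{thm:main}
Let $\rank(A)=n$, $\delta\in(0,1]$ and $t\ge2$. Suppose that
\[
\gamma=\frac{C\,n\ln(t)\ln(e/\delta)}{\delta t}\le1,\qquad\text{where } C=2^{16}.
\]
Then Algorithm~\ref{alg:main} is unbiased, and for every distribution $p$,
\[
\varepsilon(t)\le(1+\delta)\,\frac{V(p+\gamma\one)}{t}.
\]
\end{thm}

\begin{coro}[Samples needed to reach the Cram\'er--Rao bound]\label{cor:burn}
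Let $\mu=\min_{a\in\cA}p(a)/|a|$, so that $\mu\ge p_{\min}$. If $\mu>0$ and
\[
\frac{t}{\ln t}\ge\frac{C\,n\ln(e/\delta)}{\delta^2\mu},
\]
then Algorithm~\ref{alg:main} has $\varepsilon(t)\le(1+\delta)^2\,V(p)/t$.
\end{coro}

\begin{proof}
The hypothesis says that $\gamma\le\delta\mu$. Hence $\gamma\le1$ and $p(a)+\gamma|a|\le(1+\delta)p(a)$ for every cell. Apply Theorem~\ref{thm:main} and \eqref{eq:mono}.
\end{proof}

The algorithm does not need to know $\mu$. By Theorem~\ref{thm:lower}(b), order $n/p_{\min}$ samples are necessary for the indicator arms, even to come within a constant factor of $V(p)/t$. If we allow constants that depend on the arms, $p_{\min}$ can be removed altogether.

\begin{coro}[Uniform remainder]\label{cor:uniform}
Take $\delta=(\ln^2t/t)^{1/3}$. There is a constant $C_A$, depending only on $A$, such that for all $t\ge C_A$ and all $p$ with positive entries,
\[
\varepsilon(t)\le\frac{V(p)}{t}+\frac{C_A(\ln t)^{2/3}}{t^{4/3}} .
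\]
For the indicator arms with $n\ge3$ and all large $t$, every algorithm has $\sup_p\{\varepsilon(t)-V(p)/t\}\ge cn\,t^{-4/3}$.
\end{coro}

\begin{proof}
Let $\beta$ attain $V(p)$, and put $F_{k,a}=\beta_k\Sigma(\beta,p)a/p(a)$. These vectors are the columns of $U(E\T\Omega E)^{-1}E\T\Omega$, where $E=AU$ and $\Omega$ is diagonal with entries $\beta_k/p(a)$. We use a known consequence of the Cauchy--Binet formula \cite{BT}. For any nonnegative diagonal $\Omega$ with $E\T\Omega E$ invertible, $(E\T\Omega E)^{-1}E\T\Omega$ is a convex combination of the inverses of the nonsingular $(n-1)\times(n-1)$ submatrices of $E$, padded with zero columns. Hence $\sum_{k,a}\|F_{k,a}\|\le\chi$ for some $\chi$ that depends only on $A$.

Put $s_k(q)=(\sum_{a\in\cA_k}q(a)\|F_{k,a}\|^2)^{1/2}$. Lemma~\ref{lem:GM}, with the design proportional to $s_k(q)$, gives $\sqrt{V(q)}\le\sum_ks_k(q)$. In particular $V(p)\le\chi^2$. By Cauchy--Schwarz,
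\[
\sum_ks_k(p)\le\Big(\sum_{k:\beta_k>0}s_k(p)^2/\beta_k\Big)^{1/2}=\sqrt{V(p)} .
\]
Since $s_k(p+\gamma\one)\le s_k(p)+\sqrt{n\gamma}\sum_a\|F_{k,a}\|$, we obtain $\sqrt{V(p+\gamma\one)}\le\sqrt{V(p)}+\chi\sqrt{n\gamma}$. Our choice of $\delta$ gives $\gamma=O(n\delta^2)$, so Theorem~\ref{thm:main} yields the upper bound. The lower bound is Theorem~\ref{thm:lower}(a) with $\delta=nt^{-1/3}$.
\end{proof}

\begin{rem}
If the arms include the indicator arms, \eqref{eq:ind} gives $V(p+\gamma\one)\le4\|p\|_{1/2}+4n^2\gamma$. Theorem~\ref{thm:main} with $\delta=1$ then gives error $O(\|p\|_{1/2}/t+n^3\ln(t)/t^2)$. This is the one-bit case of \cite[Thm.~2.1]{CKO}.
\end{rem}

\section{Proposed Sequential Algorithm}\label{sec:algo}

The algorithm runs in phases of doubling length. Each phase has a weight $q$, intended as an upper bound on the cell probabilities. We first explain how a weight turns an observation into an estimate, then how the arms and the next weight are chosen.

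\subsection{Combining observations to estimate $p$}

\begin{lem}\label{lem:one}
Let $\alpha$ be a regular design and $q$ a weight. Put $J=J(\alpha,q)$, $\Sigma=\Sigma(\alpha,q)$ and $b=(\one-\Sigma J\one)/n$. Pull an arm drawn from $\alpha$, let $a$ be the observed cell, and set
\begin{equation}\label{eq:Z}
Z=b+\Sigma a/q(a).
\end{equation}
Then $\E Z=p$ and
\[
\E(Z-b)(Z-b)\T\preceq\Big(\max_{a\in\cA}\frac{p(a)}{q(a)}\Big)\Sigma .
\]
\end{lem}

\begin{proof}
We have $\E[a/q(a)]=Jp$, so $\E Z=\one/n+\Sigma J(p-\one/n)=p$. Also,
\[
\E\Big[\frac{aa\T}{q(a)^2}\Big]=\sum_k\alpha_k\sum_{a\in\cA_k}\frac{p(a)}{q(a)}\,\frac{aa\T}{q(a)}\preceq\Big(\max_{a\in\cA}\frac{p(a)}{q(a)}\Big)J .
\]
Multiply by $\Sigma$ on both sides and use $\Sigma J\Sigma=\Sigma$.
\end{proof}

Thus $Z$ is unbiased for every weight. When $q\ge p$ on $\cA$, it also satisfies $\E\|Z-p\|^2\le\E\|Z-b\|^2\le\Phi(\alpha,q)$.

\subsection{Deciding which arm to pull}

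Let $\gamma$ be as in Theorem~\ref{thm:main}. Put $\ell=\lceil6\ln t\rceil$ and $s=\lceil\log_2(4/\gamma)\rceil$, so that $\gamma/8<2^{-s}\le\gamma/4$. For $j\ge0$ define
\[
N_j=16n\ell\,2^j,\qquad \gamma_j=2^{-\min(j,s)},\qquad \eta_j=2^{-(j-s)_+},\qquad \lambda_j=\eta_j/n,\qquad \theta_j=\lambda_j/16 .
\]
These satisfy $\theta_jN_j=\ell/\gamma_j$. Up to phase $s$ the resolution $\gamma_j$ halves in each phase, and afterwards the penalty $\lambda_j$ does. Let $\psi(y)=\max\{-1,\min\{y,1\}\}$.

\begin{algorithm}[ht]
\caption{Penalized design with upper confidence weights}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the arms, the budget $t$, and $\delta$.
\STATE \textbf{Initialize:} $q_0(a)=1$ for all $a\in\cA$.
\FOR{$j=0,1,2,\ldots$}
\STATE Let $\alpha^j$ minimize \eqref{eq:design} with $q=q_j$ and $\lambda=\lambda_j$. Let $\Sigma_j$ and $b_j$ be as in Lemma~\ref{lem:one} for $(\alpha^j,q_j)$.
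\STATE Pull $N_j$ arms drawn independently from $\alpha^j$, and compute $Z_i$ by \eqref{eq:Z} at each step $i$. Leave the loop as soon as $t$ pulls have been made in total.
\STATE For each $a\in\cA$, set
\begin{align*}
\hat p_j(a)&=a\T b_j+\frac1{\theta_jN_j}\sum_{i\text{ in phase }j}\psi\big(\theta_j\,a\T(Z_i-b_j)\big),\\
w_j(a)&=\theta_j\,a\T\Sigma_ja+\gamma_j|a|,\\
q_{j+1}(a)&=\min\big\{q_j(a),\ \max\{\hat p_j(a)+w_j(a),\,2^{-s}\}\big\}.
\end{align*}
\ENDFOR
\STATE \textbf{Output:} the average $\tilde p$ of all $Z_i$ from phases $j\ge s$.
\end{algorithmic}
\end{algorithm}

The objective \eqref{eq:design} is convex in $\alpha$, so the algorithm solves $O(\ln t)$ convex programs. If a probability vector is required, projecting $\tilde p$ onto the simplex can only reduce the error, at the price of a bias.

\subsection{Analysis of the error}

Below, $j$ ranges over the phases that are started, and $r=p+\gamma\one$. Let $G_j$ be the event that $|\hat p_{j'}(a)-p(a)|\le w_{j'}(a)$ for all $j'<j$ and all $a\in\cA$. It is determined before phase $j$ begins. On $G_j$ we have $q_j\ge p$ on $\cA$. Since $2^{-s}\le\gamma_j$, on $G_{j+1}$ we also have
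\begin{equation}\label{eq:update}
q_{j+1}(a)\le p(a)+2\gamma_j|a|+2\theta_j\,a\T\Sigma_ja .
\end{equation}
Lemma~\ref{lem:conc} in the Appendix shows that $G_j$ fails with very small probability. We first show that the weights are accurate up to a constant factor on every cell.

\begin{lem}\label{lem:coarse}
On $G_j$ we have $q_j(a)\le2p(a)+8\gamma_j|a|$ for all $a\in\cA$. In particular, $q_j\le2r$ if $j\ge s$.
\end{lem}

\begin{proof}
The claim holds for $j=0$. In phase $j$, \eqref{eq:arm} gives $d_k\le n+1/\lambda_j\le2/\lambda_j$ for every arm. Hence $2\theta_j\,a\T\Sigma_ja\le q_j(a)/4$ for every cell. By \eqref{eq:update} and induction,
\[
q_{j+1}(a)\le\tfrac32p(a)+4\gamma_j|a|\le2p(a)+8\gamma_{j+1}|a| .\qedhere
\]
\end{proof}

After phase $s$ the penalty decreases, and the weights of poor arms need not improve further. The next lemma shows that the weights keep improving on the arms that matter.

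\begin{lem}\label{lem:fine}
On $G_j$ with $j\ge s$, we have $\tr\Sigma_j\le(1+3\eta_j)V(r)$.
\end{lem}

\begin{proof}
Let $\beta$ attain $V(r)$. We show by induction on $j\ge s$ that, on $G_j$, at least one of the following holds:
\[
\text{(i) } V(q_j)\le V(r),\qquad\qquad\text{(ii) } \Phi(\beta,q_j)\le(1+\eta_j)V(r).
\]
For $j=s$ we have $\eta_s=1$, and (ii) follows from Lemma~\ref{lem:coarse} and \eqref{eq:mono}. If (i) holds at $j$, then it holds at $j+1$, because $q_{j+1}\le q_j$.

Suppose instead that (i) fails at $j$, so that (ii) holds. Then $\Phi(\alpha^j,q_j)\ge V(q_j)>V(r)$, and therefore
\[
\frac{\Phi(\alpha^j,q_j)}{\Phi(\beta,q_j)}\ge\frac1{1+\eta_j}\ge1-\eta_j .
\]
Since $\lambda_jn=\eta_j$, inequality \eqref{eq:mix} gives $\lambda_j\sum_k\beta_kd_k\le2\eta_j$ for the numbers $d_k$ of phase $j$. On $G_{j+1}$, \eqref{eq:update} and $2\gamma_j\le\gamma$ give $q_{j+1}(a)-r(a)\le2\theta_j\,a\T\Sigma_ja$. Using $q_j\le2r$, we obtain
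\[
\sum_k\beta_k\sum_{a\in\cA_k}\frac{(q_{j+1}(a)-r(a))_+}{r(a)}\le4\theta_j\sum_k\beta_kd_k\le\frac{\eta_j}{2}=\eta_{j+1}.
\]
Lemma~\ref{lem:perturb} now gives (ii) at $j+1$, which completes the induction.

In either case $V(q_j)\le(1+\eta_j)V(r)$. Applying \eqref{eq:mix} to a design that attains $V(q_j)$ gives
\begin{equation}\label{eq:near}
\tr\Sigma_j\le(1+\eta_j)V(q_j).
\end{equation}
The claim follows from $(1+\eta_j)^2\le1+3\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=N_s/t$ and $\rho=\ln(e/\delta)\ge1$. Since $\ell\le8\ln t$ and $2^s\le8/\gamma$,
\begin{equation}\label{eq:x}
x\le\frac{1024\,n\ln t}{\gamma t}=\frac{\delta}{64\rho}.
\end{equation}
The phases before $s$ use fewer than $N_s$ pulls. So the output averages a deterministic set of $T\ge(1-x)t$ steps. By Lemma~\ref{lem:one}, the vectors $Z_i-p$ are martingale differences. Hence the algorithm is unbiased, and $\varepsilon(t)=T^{-2}\sum_i\E\|Z_i-p\|^2$, where the sum is over these steps.

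Consider a step $i$ in phase $j\ge s$, and condition on the earlier phases. On $G_j$, Lemmas~\ref{lem:one} and \ref{lem:fine} bound the conditional mean of $\|Z_i-p\|^2$ by $(1+3\eta_j)V(r)$. Off $G_j$, we still have \eqref{eq:near} and $\gamma/8\le q_j\le1\le r/\gamma$. The conditional mean is then at most $(8/\gamma)\cdot2V(q_j)\le16V(r)/\gamma^2$. By Lemma~\ref{lem:conc}, $j\le t$ and $\gamma\ge n/t$,
\[
\frac{16\,\Prob(G_j^c)}{\gamma^2}\le\frac{64}{t^3}\le x .
\]
Therefore $\E\|Z_i-p\|^2\le(1+x+3\eta_j)V(r)$.

Suppose $R$ phases with $j\ge s$ are started. Then $N_s(2^{R-1}-1)<t$, so $R\le\log_2(4/x)$. Each of these phases has $\eta_jN_j=N_s$. Summing over the steps and using $T\ge(1-x)t$,
\[
\varepsilon(t)\le\frac{(1+x)t+3RN_s}{T^2}\,V(r)\le\frac{1+x+3x\log_2(4/x)}{(1-x)^2}\cdot\frac{V(r)}t\le\big(1+8x\log_2(4/x)\big)\frac{V(r)}t .
\]
The last step uses $x\le1/4$, which gives $(1-x)^{-2}\le1+4x\le2$ and $\log_2(4/x)\ge4$. Finally, $x\log_2(4/x)$ is increasing on $(0,1]$, and $\log_2(256\rho/\delta)\le8+3(\rho-1)\le8\rho$. So \eqref{eq:x} gives $8x\log_2(4/x)\le\delta$.
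\end{proof}

\begin{rem}[Noisy arms]
Suppose arm $k$ is a known channel with finitely many outputs, an extension proposed in \cite{GJY}. Let $\cA_k$ list the likelihood vectors $a\in[0,1]^n$ of its outputs. The proof of Theorem~\ref{thm:main} uses the fact that cells are sets only in the union bound of Lemma~\ref{lem:conc}. Replace $|a|$ by $1$ throughout, and replace $\ln t$ by $\ln(|\cA|t)$ in $\ell$ and $\gamma$. The failure probability of a phase is then at most $2|\cA|e^{-\ell}\le2t^{-6}$. The theorem therefore holds for noisy arms, with the weight $r(a)=p(a)+\gamma$ in place of $p+\gamma\one$.
\end{rem}

\section{Concluding Remarks}

The rank condition of \cite{GJY} is enough to attain the Cram\'er--Rao constant in finite time. The cost of not knowing $p$ is a factor $1+\delta$ together with a smoothing of size $\tilde O(n/(\delta t))$. This holds for every family of arms, and the indicator arms show that it cannot be improved in general, apart from logarithms.

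Two gaps remain. Theorems~\ref{thm:lower} and \ref{thm:main} differ by a factor of order $\ln(t)\ln(e/\delta)$ in $\gamma$. Also, for the unsmoothed benchmark, Corollary~\ref{cor:burn} uses $\tilde O(n/(\delta^2p_{\min}))$ samples, while Theorem~\ref{thm:lower}(a) shows only that order $n/(\delta p_{\min})$ can be necessary. We have not tried to optimize the constant $C$.

\appendix

There may be exponentially many cells. The term $\gamma_j|a|$ in the confidence width gives larger cells a smaller failure probability, which makes the union bound independent of $K$.

\begin{lem}\label{lem:conc}
Under the hypotheses of Theorem~\ref{thm:main}, $\Prob(G_j^c)\le4nj\,t^{-6}$.
\end{lem}

\begin{proof}
Consider a completed phase $j$, and condition on a history of the earlier phases for which $G_j$ holds. Then $q_j\ge p$ on $\cA$. Fix a cell $a$. By Lemma~\ref{lem:one}, the variables $Y_i=a\T(Z_i-b_j)$ of this phase are i.i.d., with mean $y=p(a)-a\T b_j$ and second moment at most $a\T\Sigma_ja$. The function $\psi$ is odd, and $e^{\psi(z)}\le1+z+z^2$ for all real $z$. Hence
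\[
\E\,e^{\pm\psi(\theta_jY_i)}\le\exp\big(\pm\theta_jy+\theta_j^2\,a\T\Sigma_ja\big).
\]
By Markov's inequality, with probability at least $1-2e^{-\ell|a|}$,
\[
\Big|\sum_i\psi(\theta_jY_i)-N_j\theta_jy\Big|\le N_j\theta_j^2\,a\T\Sigma_ja+\ell|a| .
\]
Dividing by $\theta_jN_j=\ell/\gamma_j$ gives $|\hat p_j(a)-p(a)|\le w_j(a)$.

The elements of $\cA$ are distinct nonempty subsets of the alphabet. Since $\gamma\le1$ implies $t\ge n$, we have $ne^{-\ell}\le1$, and so
\[
\sum_{a\in\cA}2e^{-\ell|a|}\le2\big((1+e^{-\ell})^n-1\big)\le4ne^{-\ell}\le4nt^{-6}.
\]
Thus $\Prob(G_j\setminus G_{j+1})\le4nt^{-6}$. As $G_0$ always holds, summing over the phases proves the lemma.
\end{proof}

\end{document}
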